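# On the Choice of Starting Vector in Two-Stage Iterative Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the inner iteration of a two-stage process for $Af=b$ should be started. The inner process is assumed only to reduce its initial error by a factor $\delta<1$ in an inner product norm. The start may be any affine combination of earlier outer iterates, and convergence factors are taken in the worst case over systems of all orders. For symmetric outer iteration matrices with spectral radius at most $\rho<1$, it is shown that a suitable start gives the factor $\rho$ of the *exact* outer iteration if and only if $\delta\le\operatorname{sech}(\pi K'/2K)$, where $K,K'$ are the complete elliptic integrals of modulus $\rho$. This bound tends to 1 as $\rho\to1$, whereas the customary start needs $\delta<(1-\rho)/(1+\rho)$ merely to guarantee convergence. For general classes of outer matrices, orthogonal projection is shown to be an optimal start, and the critical $\delta$ is enclosed by means of a geometric mean of the resolvent norm. In the symmetric case, starting from the last iterate but one gives convergence for all $\rho,\delta<1$, and no other fixed finite combination does so.

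**1. Introduction.** A two-stage process solves
$$Af=b\tag{1}$$
by an outer iteration based on a splitting $A=M-N$, in which the equations with matrix $M$ are treated by a few steps of an inner iteration. Nichols [12] proved that the process converges if both iterations converge and enough inner steps are taken. Suppose that $C=M^{-1}N$ is symmetric with spectral radius $\rho$ and that the inner steps reduce the error by a factor $\delta$. Her bound for the convergence factor is then $\rho+\delta(1+\rho)$, which is less than unity only if $\delta<(1-\rho)/(1+\rho)$.

Later work removed the restriction on the number of inner steps under sign or dominance conditions on the splittings (Lanzkron, Rose and Szyld [7], Frommer and Szyld [3], Migallón and Penadés [10]). The factor $\rho$ itself is recovered when the number of inner steps tends to infinity [3]. The effect of a fixed inner tolerance has been bounded for Richardson and Chebyshev iterations by Golub and Overton [4], and sharply for flexible GMRES by Güttel and Nyman [6].

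In the theory of [12] and its successors, the inner iteration starts from the current outer iterate. Better guesses are familiar for sequences of linear systems (Fischer [2], Guido, Kressner and Ricci [5]) and in optimization (Lin, Mairal and Harchaoui [9]). We ask what they can achieve in a two-stage process, where every inner error enters all later right-hand sides. *With the outer iteration and the inner accuracy held fixed, can the starting vector alone remove the whole loss of speed caused by inexact solution?* We have not found this question treated elsewhere.

For symmetric $C$ we find the exact worst-case condition under which it can (Theorem 3). The slower the outer iteration, the *less* inner accuracy is needed: for $\rho=0.99$ the value $\delta=0.77$ suffices, while the customary start can diverge at $\delta=0.006$. We also identify an optimal start for general classes of matrices (Theorem 1), and decide for which classes some fixed $\delta>0$ suffices (Theorem 2). Theorem 4 gives a start without parameters which always converges in the symmetric case.

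Two of our tools are classical. Lemma 1(i) is the small gain argument of control theory, which has been applied to iterations by Lessard, Recht and Packard [8]. The geometric mean in Theorem 2 arises as in Szegő's theory of prediction.

**2. Definitions.** Let $g^k$ be the outer iterates. At step $k$ the inner equations are
$$Mv^k=Ng^k+b.\tag{2}$$
The inner process starts from a vector $s^k$ and returns $g^{k+1}$. We assume only that
$$\|g^{k+1}-v^k\|\le\delta\,\|s^k-v^k\|,\qquad 0<\delta<1.\tag{3}$$
Thus the inner process may be nonlinear and may vary with $k$. For $p$ steps of a linear process with error operator $T_p$, we may take $\delta=\|T_p\|$.

The norm comes from an inner product, and we use coordinates in which it is Euclidean. For example, if $M$ is symmetric positive definite and $N$ is symmetric, the choice $\|x\|^2=x^TMx$ makes $C$ symmetric. With $e^k=g^k-f$ and $w^k=g^{k+1}-v^k$ we have
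$$v^k-f=Ce^k,\qquad e^{k+1}=Ce^k+w^k.\tag{4}$$

A *starting rule* is any prescription which selects $s^k$ from the affine hull of $g^0,\dots,g^k$. We put $g^j=g^0$ for $j<0$. A *linear rule* with memory $m$ has fixed real coefficients,
$$s^k=\sum_{j=0}^m\alpha_jg^{k-j},\qquad \phi(z)=\sum_{j=0}^m\alpha_jz^{-j},\qquad \phi(1)=1,\tag{5}$$
and $\phi$ is its *symbol*. The customary start has $\phi=1$.

The *projection rule* with memory $m\le\infty$ takes the point nearest to $v^k$ in the affine hull of $g^k,\dots,g^{k-m}$. This is an affine form of the technique of [2]. In the norms $(x^TMx)^{1/2}$ and $\|Mx\|_2$ it can be computed from the right-hand side of (2).

We want bounds which do not depend on the order of the system. A *class* $\mathscr C$ is a set of real square matrices, bounded in norm and closed under direct sums. The factor of the exact outer iteration on $\mathscr C$ is
$$\rho=\lim_{k\to\infty}\Big(\sup_{C\in\mathscr C}\|C^k\|\Big)^{1/k},$$
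and we assume $0<\rho<1$. For every $r>\rho$, the matrices $r^{-k}C^k$, and the resolvents $(zI-C)^{-1}$ for $|z|\ge r$, are uniformly bounded on $\mathscr C$. The main example is the class $\mathscr S_\rho$ of symmetric matrices with $\|C\|\le\rho$.

The *convergence factor* of a rule is
$$R=\limsup_{k\to\infty}\Big(\sup\|e^k\|/\|e^0\|\Big)^{1/k},\tag{6}$$
where the supremum is over all systems with $C\in\mathscr C$, all $g^0\ne f$, and all inner processes satisfying (3). Exact solution satisfies (3), so $R\ge\rho$. On $\mathscr S_\rho$ the customary start has $R=\rho+\delta(1+\rho)$, the extreme case being $C=-\rho I$, $T_p=-\delta I$.

Finally, we define
$$G(z)=(\phi(z)I-C)(zI-C)^{-1}=I-(z-\phi(z))(zI-C)^{-1},\tag{7}$$
$$\Gamma(r)=\inf_\phi\ \sup\{\|G(z)\|:\ |z|=r,\ C\in\mathscr C\},\qquad r>\rho,\tag{8}$$
where $\phi$ ranges over the symbols (5). The function $zG(z)$ is analytic for $|z|>\rho$ and at infinity. By the maximum principle, a bound for $G$ on $|z|=r$ holds on $|z|\ge r$, and $r\Gamma(r)$ is nonincreasing.

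**3. Convergence.** We begin with the behavior of a given linear rule.

LEMMA 1. *Let $\phi$ be the symbol of a linear rule with memory $m$.*

(i) *Suppose that $\|C^j\|\le\eta r^j$ for all $j\ge0$, that $\|G(z)\|\le\gamma$ for $|z|>r$, and that $\gamma\delta<1$. Then this rule, and the projection rule with memory at least $m$, give*
$$\|e^k\|\le L\eta\sqrt{k+1}\;r^k\|e^0\|,\tag{9}$$
*where $L$ depends only on $\phi,r,\gamma,\delta$.*

(ii) *Suppose that $-1<c<1$, $|z_0|>|c|$ and $|z_0-c|\le\delta|\phi(z_0)-c|$. Then for $C=cI$ of order two there is a fixed inner error operator $T$, with $\|T\|\le\delta$, for which the linear rule gives $\limsup\|e^k\|^{1/k}\ge|z_0|$ whenever $e^0\neq0$.*

*Proof.* (i) Let $y^k=\sum_j\alpha_je^{k-j}-Ce^k$. For both rules $\|s^k-v^k\|\le\|y^k\|$, and hence $\|w^k\|\le\delta\|y^k\|$. Form the series $E=\sum_{k\ge0}e^kz^{-k}$, and likewise $W$ and $Y$. From (4) we find $(zI-C)E=ze^0+W$, so that
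$$Y=G(z)(ze^0+W)+\beta(z)e^0,\qquad \beta(z)=\sum_{k=0}^{m-1}\Big(\sum_{j>k}\alpha_j\Big)z^{-k}.$$
Write $[Y]_J^2=\sum_{k\le J}r^{-2k}\|y^k\|^2$, and similarly for the other series. The coefficients of $GW$ up to index $J$ involve only $w^0,\dots,w^J$. Parseval's identity therefore gives
$$[W]_J\le\delta[Y]_J\le\gamma\delta[W]_J+\delta(\gamma r+[\beta]_m)\|e^0\|.$$
Thus $[W]_J\le L_0\|e^0\|$ for all $J$, with $L_0=\delta(\gamma r+[\beta]_m)/(1-\gamma\delta)$. Since $e^k=C^ke^0+\sum_{j<k}C^{k-1-j}w^j$, the Cauchy–Schwarz inequality yields (9).

(ii) Identify $\mathbb R^2$ with $\mathbb C$, and let $T$ be multiplication by $t=(z_0-c)/(\phi(z_0)-c)$. Then $e^{k+1}=(1-t)ce^k+t\sum_j\alpha_je^{k-j}$. The differences $q^k=e^{k+1}-e^k$ satisfy the same recurrence, with $q^k=0$ for $k<0$ and $q^0=-(1-t)(1-c)e^0\ne0$. Hence
$$\sum_{k\ge0}q^kz^{-k}=\frac{zq^0}{z-c-t(\phi(z)-c)}.$$
This function has a pole at $z_0$, and the assertion follows. ∎

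We now show that no rule, however its coefficients are adapted, has a smaller factor than projection.

THEOREM 1. *For any class $\mathscr C$, the least convergence factor of a starting rule is*
$$r^*=\inf\{r>\rho:\ \delta\,\Gamma(r)<1\}.\tag{10}$$
*It is attained by the projection rule with unlimited memory. For each $r>r^*$, some linear rule has $R\le r$.*

*Proof.* If $r>r^*$, then $\delta\Gamma(r)<1$. Lemma 1(i) gives $R\le r$ for some linear rule and for the projection rule.

It remains to show that every rule has $R\ge r$ when $\rho<r<r^*$. Choose $r'\in(r,r^*)$. Then $\delta\Gamma(r)\ge(r'/r)\,\delta\Gamma(r')>1$. Fix $k$, and let $\mathscr P$ be the affine space of symbols with memory at most $k$. With each $C\in\mathscr C$, each $z$ of modulus $r$ and each complex unit vector $x$, we associate the convex function
$$F(\phi)=\delta^2\|(\phi(z)I-C)x\|^2-\|(zI-C)x\|^2,\qquad\phi\in\mathscr P.$$
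Since $\delta\Gamma(r)>1$, at each $\phi$ one of these functions is positive.

The sum of $k+1$ such functions with distinct points $z$ tends to infinity with the coefficients of $\phi$, so it is positive outside a compact set. Covering that set, we obtain finitely many functions $F_1,\dots,F_l$, belonging to triples $(C_i,z_i,x_i)$, such that $\max_iF_i(\phi)>0$ for every $\phi\in\mathscr P$.

The set of $u\in\mathbb R^l$ for which some $\phi$ satisfies $u_i>F_i(\phi)$ for all $i$ is convex and does not contain the origin. Separating it from the origin, we find weights $\nu_i\ge0$ with sum 1 such that
$$\sum_i\nu_iF_i(\phi)\ge0\qquad\text{for all }\phi\in\mathscr P.\tag{11}$$

Let $C$ be the direct sum of the matrices $C_i\oplus C_i$, acting on the real and imaginary parts of complex vectors. Take $M=I$, $N=C$, $b=0$, and
$$g^j=\big(\sqrt{\nu_i}\,z_i^{\,j}x_i\big)_{i=1}^l,\qquad j\ge0.$$
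For $j\le k$, any affine combination $s^j$ of $g^0,\dots,g^j$ has the form (5) with some $\phi\in\mathscr P$, and
$$\delta^2\|s^j-v^j\|^2-\|g^{j+1}-v^j\|^2=r^{2j}\sum_i\nu_iF_i(\phi)\ge0.$$
Thus this one sequence satisfies (3), whatever rule is used. It has $\|e^k\|=r^k\|e^0\|$. Since $k$ was arbitrary, $R\ge r$. ∎

Define the *critical inner factor* $\delta^*$ of the class by $1/\delta^*=\sup_{r>\rho}\Gamma(r)$.

COROLLARY 1.1. *Some rule has $R=\rho$ if and only if $\delta\le\delta^*$. Moreover,*
$$1/\delta^*=\inf_\phi\ \sup\{\|G(z)\|:\ |z|>\rho,\ C\in\mathscr C\},\tag{12}$$
*where $\phi$ now ranges over all functions which are analytic for $|z|>\rho$ and at infinity, are real on the real axis, and satisfy $\phi(1)=1$.*

*Proof.* The first statement follows from (10), since $r\Gamma(r)$ is nonincreasing.

Let $\phi$ be as in (12) and let $r>\rho$. Truncate the Laurent series of $\phi$, and correct the constant term so that the value at 1 is 1. The resulting symbols converge to $\phi$ uniformly on $|z|=r$. Hence $\Gamma(r)$ is at most the right side of (12).

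Conversely, if $\delta^*>0$, choose $r_j\downarrow\rho$ and symbols $\phi_j$ for which $\|G\|\le1/\delta^*+1/j$ on $|z|\ge r_j$. By (7) and the maximum principle, the $\phi_j$ are eventually uniformly bounded outside any circle of radius greater than $\rho$. By Montel's theorem a subsequence converges to an admissible $\phi$, and this has $\|G\|\le1/\delta^*$. ∎

To estimate $\delta^*$, let $\sigma_{\min}$ denote the least singular value, and put
$$d(z)=\inf_{C\in\mathscr C}\sigma_{\min}(zI-C),\qquad \Delta(r)=\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log d(re^{i\theta})\,d\theta\Big\},\qquad \Delta=\Delta(\rho).\tag{13}$$
The function $d$ is continuous. For $C$ of order $n$ we have $d(z)\le|\det(zI-C)|^{1/n}$, and so $0\le\Delta\le\rho$.

THEOREM 2. *For any class $\mathscr C$,*
$$\frac{\Delta}{1+\Delta}\le\delta^*\le\frac{\Delta}{1-\Delta}.\tag{14}$$
*In particular, the exact factor $\rho$ can be attained with some fixed $\delta>0$ if and only if $\log d$ is integrable on the circle $|z|=\rho$.*

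*Proof.* Let $\rho<r<1$, and let a symbol $\phi$ with memory $m$ give $\|G\|\le\gamma$ on $|z|=r$ throughout $\mathscr C$. By (7),
$$|z-\phi(z)|\le(\gamma+1)\,d(z),\qquad|z|=r.$$
The polynomial $z^m(z-\phi(z))$ is monic of degree $m+1$ and vanishes at 1. By Jensen's formula, the mean of $\log|z-\phi(z)|$ on $|z|=r$ is therefore nonnegative. Hence $(\Gamma(r)+1)\Delta(r)\ge1$. Fatou's lemma gives $\limsup_{r\downarrow\rho}\Delta(r)\le\Delta$, and the upper bound in (14) follows.

For the lower bound we may assume $\Delta>0$. Let $D$ be the outer function in $|z|>\rho$ with boundary modulus $d/\Delta$ and $D(\infty)=1$. It is bounded, and it is real on the real axis because $d(\bar z)=d(z)$. Define $\phi$ by
$$z-\phi(z)=\frac{z(z-1)}{z-\rho^2}\,D(z).$$
Then $\phi$ is admissible in (12). The rational factor has modulus 1 on $|z|=\rho$, so $(z-\phi(z))(zI-C)^{-1}$ has norm at most $1/\Delta$ almost everywhere on that circle.

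This matrix is a bounded analytic function divided by the outer function $\det(I-C/z)$. By Smirnov's maximum principle [1, Chap. 2], the same bound holds for $|z|>\rho$. From (7) and (12) we obtain $1/\delta^*\le1+1/\Delta$. ∎

In the symmetric case $\delta^*$ can be found exactly. Let
$$K(\rho)=\int_0^{\pi/2}(1-\rho^2\sin^2\theta)^{-1/2}d\theta,\qquad K=K(\rho),\quad K'=K\big(\sqrt{1-\rho^2}\big),\quad \tau=\frac{\pi K'}{2K}.$$

THEOREM 3. *For the class $\mathscr S_\rho$,*
$$\delta^*=\operatorname{sech}\tau.\tag{15}$$
*If $\delta<\delta^*$, there is a linear rule for which*
$$\|e^k\|\le L\sqrt{k+1}\;\rho^k\|e^0\|,\tag{16}$$
*where the rule and $L$ depend only on $\rho$ and $\delta$. If $\delta>\delta^*$, every linear rule gives $\limsup\|e^k\|^{1/k}>\rho$ on some system of order two with a fixed inner error operator.*

*Proof.* Put $\zeta=\rho/z$ and write
$$\phi=\rho\zeta+\rho(\zeta^{-1}-\zeta)\chi(\zeta).\tag{17}$$
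The functions $\phi$ in (12) correspond to the functions $\chi$ which are analytic for $|\zeta|<1$, are real on the real axis, and satisfy
$$\chi(0)=0,\qquad\chi(\rho)=1.\tag{18}$$
An eigenvalue $c=\rho a$ of $C$, where $-1\le a\le1$, gives the following eigenvalue of the normal matrix $G$:
$$\frac{\phi-c}{z-c}=\chi+(1-\chi)u_a,\qquad u_a(\zeta)=\zeta\,\frac{\zeta-a}{1-a\zeta}.\tag{19}$$
Since $|u_a|\le1$, we have
$$\|G\|\le|\chi|+|1-\chi|.\tag{20}$$

We therefore seek to map the disc into an ellipse with foci 0 and 1. Let $Q$ be the rectangle $0<\operatorname{Re}\xi<\pi/2$, $0<\operatorname{Im}\xi<\tau$. The Jacobian function $S(\xi)=\operatorname{sn}(2K\xi/\pi)$ of modulus $\rho$ maps $Q$ conformally onto the first quadrant. It is imaginary on the left side of $Q$ and real on the other three sides. It takes the lower half of $Q$ onto the part of the quadrant where $|S|<\rho^{-1/2}$ (see [11, Chap. VI]). Also $|\sin\xi|^2+|\cos\xi|^2=\cosh(2\operatorname{Im}\xi)$. Hence the equations
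$$\zeta=\rho S(\xi)^2,\qquad\chi_0(\zeta)=\sin^2\xi\tag{21}$$
define a conformal map $\chi_0$ from the upper half of the unit disc onto the upper half of the ellipse $|\chi|+|1-\chi|<\cosh\tau$.

By reflection, $\chi_0$ maps the whole disc onto the whole ellipse. As the boundary is analytic, $\chi_0$ extends across it with $\chi_0'\neq0$. The values $\xi=0$ and $\xi=\pi/2$ show that $\chi_0$ satisfies (18). From (12) and (20) we obtain $1/\delta^*\le\cosh\tau$.

For the reverse inequality, we first show that (20) is sharp for $\chi_0$ on the unit circle. At a point $\zeta\neq\pm1$ of the circle, let
$$\lambda=\chi_0/|\chi_0|,\qquad\lambda'=(1-\chi_0)/|1-\chi_0|.$$
We claim that
$$u_a(\zeta)=\lambda/\lambda'\quad\text{for some }a\in[-1,1].\tag{22}$$
By symmetry we may take $\zeta=e^{i\theta}$ with $0<\theta<\pi$. As $a$ runs from $-1$ to $1$, the quotient $(\zeta-a)/(1-a\zeta)$ describes the upper unit semicircle. Thus $\arg u_a$ covers $[\theta,\theta+\pi]$. On the other hand, (21) gives
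$$\theta=2\arg S(\xi),\qquad\arg(\lambda/\lambda')=2\arg\tan\xi.$$

Both $S$ and $\tan$ map $Q$ into the first quadrant, so $\arg\tan\xi-\arg S(\xi)$ is bounded and harmonic in $Q$. Apart from the corners, its boundary values are zero on the left side and nonnegative on the other sides, where $\arg S=0$. It is therefore nonnegative in $Q$. Hence $\theta\le\arg(\lambda/\lambda')\le\pi$, which proves (22).

Now suppose that some $\chi$ satisfying (18) makes (19) at most $\gamma<\cosh\tau$ in modulus, for all $|\zeta|<1$ and all $a$. Since $u_{\pm1}=\mp\zeta$, averaging the cases $a=\pm1$ gives $|\chi|\le\gamma$. Thus $\chi$ has radial limits almost everywhere, and the bound holds for these limits. Choose $a$ by (22) and multiply (19) by $\bar\lambda$. We find
$$\gamma\ge\operatorname{Re}\{\bar\lambda\chi+\bar\lambda'(1-\chi)\}=\cosh\tau+\operatorname{Re}\{\overline{(\lambda-\lambda')}\,(\chi-\chi_0)\}.\tag{23}$$

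The number $\lambda-\lambda'$ is the sum of the unit vectors pointing from the two foci to $\chi_0$. It is therefore an outward normal to the ellipse, and so is a positive multiple of $\zeta\chi_0'(\zeta)$. By (23), the function
$$\psi(\zeta)=\frac{\chi(\zeta)-\chi_0(\zeta)}{\zeta\chi_0'(\zeta)}$$
has negative real part almost everywhere on the circle. It is bounded and analytic in the disc, so Poisson's formula gives $\operatorname{Re}\psi(\rho)<0$. But $\psi(\rho)=0$ by (18). This contradiction proves (15).

If $\delta<\delta^*$, take a Taylor polynomial of $\chi_0$ and divide it by its value at $\rho$. For sufficiently high degree, the result $\chi$ satisfies (18) and $|\chi|+|1-\chi|<1/\delta$ on the closed disc. Then (17) is the symbol of a linear rule, and (16) follows from (20) and Lemma 1(i) with $r=\rho$, $\eta=1$.

If $\delta>\delta^*$, then by (12) every symbol has $\delta|\phi(z_0)-c|>|z_0-c|$ for some $|z_0|>\rho$ and some $c\in[-\rho,\rho]$. Lemma 1(ii) completes the proof. ∎

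A short rule already gives part of this range.

COROLLARY 3.1. *On $\mathscr S_\rho$, the rule*
$$s^k=g^k+\rho^2(g^{k-1}-g^{k-2})\tag{24}$$
*satisfies (16) whenever $\delta<\rho/(2+\rho)$. So does the projection rule with memory 2, which needs no knowledge of $\rho$.*

*Proof.* Take $\chi=\zeta/\rho$ in (17). Then $\phi=1+\rho^2(z^{-1}-z^{-2})$, and (20) gives $\|G\|\le1+2/\rho$. Apply Lemma 1(i). ∎

If only convergence is required, the restriction on $\delta$ can be removed altogether.

THEOREM 4. *On $\mathscr S_\rho$, the convergence factor of the rule $s^k=g^{k-1}$ is the positive root $r_1$ of*
$$r^2=(1-\delta)\rho r+\delta,\tag{25}$$
*and $r_1<1$. This is the only linear rule which converges for every symmetric $C$ with $\rho(C)<1$, every $\delta<1$, and every inner process satisfying (3).*

*Proof.* Evaluating (25) at $\rho$ and at 1 shows that $\rho<r_1<1$. For $|z|=r\in(\rho,1)$ and $-\rho\le c\le\rho$,
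$$\frac{|z^{-1}-c|}{|z-c|}=\frac1r\,\frac{|1-cz|}{|z-c|}\le\frac{1-\rho r}{r(r-\rho)}.$$
The right side is less than $1/\delta$ when $r>r_1$, so $R\le r_1$ by Lemma 1(i). Lemma 1(ii), with $c=\rho$ and $z_0=r_1$, gives equality.

Now let $\phi$ be the symbol of a rule which always converges. By Lemma 1(ii), $|\phi(z)-c|\le|z-c|$ for $|z|>1$ and $-1<c<1$. By continuity this also holds for $z=e^{i\theta}$, $c=\cos\theta$. Put $\chi=(\phi-z^{-1})/(z-z^{-1})$. Then
$$\phi-\cos\theta=i(2\chi-1)\sin\theta,$$
so $|2\chi-1|\le1$ on the unit circle. The rational function $\chi$ therefore has no poles in $|z|\ge1$, and it vanishes at infinity. By the maximum principle $\chi\equiv0$, that is, $\phi=z^{-1}$. ∎

For a fixed symmetric inner operator, this rule gives a three-level scheme of DuFort–Frankel type, whose stability belongs to the theory of Samarskii [13]. Theorem 4 adds the exact factor under (3) and the uniqueness.

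**4. Examples and applications.** Consider first the coupled equations of [12, §4], with the Jacobi method at both stages. In the norm $\|x\|^2=x^TMx$, the matrix $C$ is symmetric and $\|T_p\|=\mu^p$, where $\mu<1$ is the spectral radius of the inner iteration. The convergence result of [12] requires $\mu^p<(1-\rho)/(1+\rho)$. By Theorem 4, the start $g^{k-1}$ gives convergence for every $p\ge1$. By Theorem 3, the projection start gives the factor of the exact outer iteration as soon as $\mu^p\le\operatorname{sech}\tau$.

For the five-point Poisson equation on the unit square with mesh size $h$, take line Jacobi as the outer iteration and point Jacobi as the inner one. Then
$$\rho=\frac{\cos\pi h}{2-\cos\pi h},\qquad\mu=\tfrac12\cos\pi h.$$
For $h\le1/10$ we have $\rho>0.9$, and hence $\delta^*>0.58>\mu$. A single inner sweep with a suitable linear rule therefore gives the line Jacobi factor. With two sweeps, rule (24) suffices.

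For nonsymmetric examples, let $\Sigma$ be a compact convex set, symmetric about the real axis, with $\max_{c\in\Sigma}|c|=\rho$. Let $\mathscr C$ consist of all real matrices whose field of values lies in $\Sigma$. Then $d(z)=\operatorname{dist}(z,\Sigma)$. The inequality $\geq$ is the usual resolvent bound, and normal matrices of order two give equality.

Theorem 2 shows that $\delta^*>0$ when $\Sigma$ is a polygon or a noncircular ellipse, since $d$ then has only finitely many zeros on $|z|=\rho$, each of finite order. For skew-symmetric $C$ we have $d(\rho e^{i\theta})=\rho|\cos\theta|$, so that $\Delta=\rho/2$ and $\delta^*\ge\rho/(2+\rho)$. When $\Sigma$ is the whole disc $|c|\le\rho$, we have $\delta^*=0$. Some information beyond the radius $\rho$ is therefore essential.

Theorem 2 also applies to the class generated by a single matrix, such as the block SOR matrix of [12]. The quantity $\Delta$ can then be computed from singular values, without the Jordan basis which enters the general estimate of [12, §5].

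**5. Estimates of work.** Let $C\in\mathscr S_\rho$, and suppose that $p$ inner steps give $\delta=\mu^p$. The customary start is guaranteed to converge only when
$$p>\frac{\log\{(1+\rho)/(1-\rho)\}}{\log(1/\mu)}.\tag{26}$$
By Theorem 3, the least number of inner steps with which any start attains $R=\rho$ is
$$p^*=\Big\lceil\frac{\log\cosh\tau}{\log(1/\mu)}\Big\rceil.\tag{27}$$
As $\rho\to1$ we have $K'\to\pi/2$ and $K\sim\frac12\log\{8/(1-\rho)\}$, so that
$$\log\cosh\tau\sim\frac{\pi^4}{8\log^2\{8/(1-\rho)\}}.\tag{28}$$
The numerator in (26) tends to infinity, while that in (27) tends to zero. For $\rho=0.9$, $0.99$, $0.999$, the values of $\delta^*$ are $0.580$, $0.778$, $0.866$. For fixed $\mu$, a single inner step suffices once $\rho$ is close enough to 1.

Following [12], we measure work by $-p/\log R$. Table 1 takes $\rho$, $\mu$ and the recommended number $p_0$ from that paper, and compares the customary start at $p_0$ with the projection start at $p^*$. The entries are values of the worst-case formulas, not experimental results, and they omit the cost of forming $s^k$.

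TABLE 1

| $\rho$ | $\mu$ | $p_0$ | work, customary start | $\delta^*$ | $p^*$ | work, projection |
|---|---|---|---|---|---|---|
| 0.15 | 0.72 | 7 | 5.3 | 0.075 | 8 | 4.2 |
| 0.34 | 0.94 | 36 | 49.7 | 0.174 | 29 | 26.9 |
| 0.50 | 0.988 | 196 | 440 | 0.263 | 111 | 160 |

Two questions remain. For $\delta>\delta^*$, Theorem 1 characterizes the best factor on $\mathscr S_\rho$, but we have no closed form for it. Also, our lower bounds use inner error operators which are nonsymmetric or vary with $k$. If the inner operator is known to be both fixed and symmetric, the condition $\delta\le\operatorname{sech}\tau$ is still sufficient, but we have not shown it to be necessary.
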